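\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Event-Triggered Stabilization of Time-Delay Systems\\ Without a Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when event-triggered stabilization of a system with state delay needs a clock. A controller is clock-free if its input and memory change only when the current state enters a trigger set. For linear systems satisfying a Razumikhin condition, we construct such a controller whose only memory is the last sample. It stabilizes the system for every bounded time-varying delay, is free of Zeno behavior, and attains any regular non-integrable decay rate, such as $1/t$. For a constant delay and an open loop that is not asymptotically stable, no Zeno-free clock-free controller attains an integrable rate unless a rank condition holds. Under the Razumikhin condition, the same rank condition is sufficient for exponential stabilization. For controllable plants it says exactly that the delay matrix is singular. The Zeno-free construction extends to control-affine nonlinear systems with a Razumikhin function and a nondegenerate input direction.
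\end{abstract}

\section{Introduction}\label{Sec1}

\IEEEPARstart{E}{vent-triggered} control replaces a sampling schedule by a test on the state. In the basic scheme of~\cite{Tabuada} (see also~\cite{HJT}), the input is recomputed when the sampling error reaches a fixed fraction of the state norm. This rule is \emph{static}: it compares the current state with the last sample and never refers to time. For delay-free linear systems it gives exponential stability without \emph{Zeno behavior}, the accumulation of events in finite time.

A state delay changes this picture. The delayed term can push the state through the origin at nonzero speed, and the rule of~\cite{Tabuada} then produces Zeno behavior even for a scalar equation~\cite{ZG}. The remedies that we know of for general state delays all bring time back into the controller. They use periodic sampling~\cite{BP}, a dwell time supported by impulses~\cite{ZG}, stored past states~\cite{Durand}, or a threshold that decays with time~\cite{ZGB}. Zhang~\cite{Zhang} obtained a particularly simple scheme of the last kind for linear systems (the proof of its main lemma is corrected in~\cite{JZ}). Under a linear matrix inequality (LMI), it gives exponential stability for every bounded time-varying delay. Its only reference to time is a threshold term $\alpha\|V_0\|_{\bar\tau}e^{-\beta t}$, on which the exclusion of Zeno behavior rests. This raises the question of whether a clock is needed for the problem itself, or only for the rules tried so far.

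We show that the answer depends on the required decay rate and on the rank of the delay matrix.
\begin{enumerate}
\item \emph{Stabilization needs no clock.} Under a Razumikhin condition implied by the LMI of~\cite{Zhang}, a static, delay-independent controller is Zeno-free and stabilizing. It attains any regular non-integrable rate, and its inter-event times eventually lie between two explicit constants (Theorem~\ref{Th1}). Theorem~\ref{Th4} extends Zeno-free stabilization to a class of nonlinear systems.
\item \emph{Integrable decay generically needs one.} Suppose that the delay is constant, the delay matrix is invertible, and the open loop is not asymptotically stable. Then no Zeno-free clock-free controller attains an integrable rate, whatever its memory (Theorem~\ref{Th2}). In particular, none is exponentially stabilizing.
\item \emph{The exceptions are characterized exactly.} For such an open loop with an arbitrary delay matrix, and under the Razumikhin condition, clock-free exponential stabilization is possible if and only if a Kalman-type rank condition holds. A static controller then suffices (Theorem~\ref{Th3} and Corollary~\ref{Cor}).
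\end{enumerate}

Earlier negative results are of a different kind. Those in~\cite{ZG} and~\cite{BH} concern particular triggering rules. The one in~\cite{Baloul} concerns a uniform dwell time for an example with an unbounded generator. On the constructive side, thresholds that are updated at events, or tied to the number of events, have been used for delay-free systems~\cite{MC,TD,YC}. Our rule borrows this idea, but reads the threshold from the size of the last sample. Its feedback contains a relay term of the type used in Lyapunov redesign~\cite{Gutman}, here for the purpose of keeping the state in motion. The impossibility proof exploits rate independence, the defining property of hysteresis operators~\cite{Visintin}.

Section~\ref{Sec2} defines the class of controllers. Section~\ref{Sec3} introduces the triggering rule and proves three lemmas. The main results are in Section~\ref{Sec4}, followed by examples in Section~\ref{Sec5} and conclusions in Section~\ref{Sec6}.

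\emph{Notation.} For a positive definite matrix $P$, we write $\ip{x}{y}=x^\top Py$ and $|x|=\ip{x}{x}^{1/2}$, and $|A|$ is the induced matrix norm. When no $P$ is specified, $P=I$. The Euclidean norm is $\|\cdot\|$, and $\|\phi\|_{\bar\tau}=\max_{[-\bar\tau,0]}|\phi|$. The \emph{length} of a path $x$ is $\int|\dot x|\,dt$. Standard facts on delay equations are taken from~\cite{Hale}.

\section{Problem Formulation}\label{Sec2}

Consider the system
\begin{equation}\label{sys}
\dot x(t)=A_1x(t)+A_2x(t-\tau(t))+Bu(t),\qquad x|_{[-\bar\tau,0]}=\phi,
\end{equation}
where $x\in\R^n$, $u\in\R^m$ and $\bar\tau>0$. The delay $\tau(t)\in[0,\bar\tau]$ and the initial function $\phi$ are continuous. For a constant delay we take $\bar\tau=\tau>0$.

\begin{definition}\label{Def1}
A \emph{clock-free controller} consists of a set $\mathcal Q$ of memory states, an input map $\kappa:\mathcal Q\to\R^m$, closed trigger sets $E(q)\subset\R^n$, and updates $\Gamma(q,x)\in\mathcal Q$ defined for $x\in E(q)$. Starting from $t_0=0$ and $q_0\in\mathcal Q$, it sets
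\[
t_{k+1}=\inf\{t\ge t_k: x(t)\in E(q_k)\},\qquad q_{k+1}=\Gamma(q_k,x(t_{k+1})),
\]
and $u=\kappa(q_k)$ on $[t_k,t_{k+1})$. It is \emph{static} if $\mathcal Q=\R^n\setminus\{0\}$ and $\Gamma(q,x)=x$. A solution exhibits \emph{Zeno behavior} if it has infinitely many events and $\sup_k t_k<\infty$.
\end{definition}

No regularity is imposed on $\kappa$ or $\Gamma$. The memory may contain event counters, adaptive thresholds, or all past samples. Timers and variables that evolve between events are excluded. For a static controller we write $z_k$ for $q_k$, and $z(t)=z_k$ on $[t_k,t_{k+1})$. The natural initialization is $z_0=\phi(0)$ when $\phi(0)\ne0$, but every $z_0\neq0$ is allowed.

\begin{definition}\label{Def2}
A \emph{rate} is a positive nonincreasing function $g$ on $[0,\infty)$ that tends to zero. It is \emph{regular} if $g(t+1)/g(t)\to1$. A controller \emph{attains} $g$ if no initial condition $(\phi,q_0)$ gives Zeno behavior and, for each $q_0$ and $\rho>0$, there is $T$ such that
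\[
|x(t)|+\|u(t)\|\le g(t)\quad\text{whenever } t\ge T \text{ and } \|\phi\|_{\bar\tau}\le\rho .
\]
\end{definition}

Our constructions for~\eqref{sys} use the following Razumikhin condition. The impossibility results do not need it.

\begin{assumption}\label{As}
$B\neq0$, and there are $P>0$, $K\in\R^{m\times n}$, $p\in(1,2]$ and $c>0$ such that
\[
\ip{x}{(A_1+BK)x+A_2y}\le-2c|x|^2\quad\text{whenever } |y|\le p|x|.
\]
\end{assumption}

The LMI in~\cite[Theorem~1]{Zhang} gives $P$, $K$ and $b,h>0$ with
\[
2\ip{x}{(A_1+BK)x+A_2y}\le-(b+h)|x|^2+b|y|^2 .
\]
For $B\ne0$ it therefore implies Assumption~\ref{As}, with $c=h/8$ and $p^2\le1+h/(2b)$.

Put $A_\zeta=A_1+\zeta A_2$. The decisive condition will be
\begin{equation}\label{rank}
\rank[A_2,\ B,\ A_\zeta B,\ \dots,\ A_\zeta^{n-1}B]>\rank A_2\quad\text{for some }\zeta\in\R .
\end{equation}
Let $\Pi$ be the $P$-orthogonal projection with kernel $\im A_2$. Then~\eqref{rank} says that $\Pi A_\zeta^iB\ne0$ for some $\zeta$ and some $i<n$. It always fails when $A_2$ is invertible.

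\section{Razumikhin-Type Estimates and Time Compression}\label{Sec3}

\subsection{The triggering rule}

Let Assumption~\ref{As} hold. Fix $v\in\R^m$ with $|Bv|=1$, put $\ell=p(|A_1|+|A_2|)+|BK|$, and choose $H\ge L>\ell$. Put $S=H+\ell$, choose
\begin{equation}\label{delta}
0<\delta<\min\Big\{\frac12,\ p-1,\ \frac{c}{|A_1|+S}\Big\},
\end{equation}
and set
\begin{equation}\label{const}
\Delta=\frac\delta S,\qquad \bar\Delta=\frac{2p}{L-\ell},\qquad \theta=1-c\Delta,\qquad \nu=\frac{1+\delta}{p}.
\end{equation}
Taking $y=0$ in Assumption~\ref{As} gives $2c\le\ell$, so $\theta,\nu\in(0,1)$.

A \emph{ladder} is a strictly decreasing sequence $(r_j)_{j\in\mathbb Z}$ of positive numbers, called rungs, with limits $\infty$ and $0$ at its two ends and with
\begin{equation}\label{ladder}
r_{j+1}\ge\theta r_j,\qquad \lim_{j\to\infty}\frac{r_{j+1}}{r_j}=1,\qquad \sum_{j\ge0}r_j=\infty .
\end{equation}
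The \emph{harmonic ladder} has $r_j=1/j$ for $j\ge j_0$ and $r_j=\theta^{j-j_0}/j_0$ for $j<j_0$, where $j_0/(j_0+1)\ge\theta$. For $z\neq0$, define $j(z)$ by $r_{j(z)+1}<|z|\le r_{j(z)}$. Then $r^-(z)=r_{j(z)+1}$ is the highest rung below $|z|$, and $r^-(z)\ge\theta|z|$.

We use the static feedback
\begin{equation}\label{kappa}
\kappa(z)=Kz+\sigma(z)\gamma(z)|z|\,v .
\end{equation}
Here $\gamma(z)\in[L,H]$, and $\sigma(z)=-1$ if $\ip{z}{Bv}\ge0$, while $\sigma(z)=1$ otherwise. The trigger set is either $E_1(z)$ or $E_1(z)\cup E_2(z)$, where $0<\eta<1/2$ and
\begin{align}
E_1(z)&=\{x:\ |x-z|\ge\delta|z|,\ \ |x|\ge r^-(z)\},\label{E1}\\
E_2(z)&=\{x:\ |\Pi(x-z)|\ge\eta|z|,\ \ \eta|z|\le|x|\le(1-\eta)|z|\}.\label{E2}
\end{align}
Neither set contains $0$ or $z$, so all samples are nonzero and $t_{k+1}>t_k$ for $k\ge1$. The event at $t_{k+1}$ has \emph{type 2} if $E_2$ is in use and $x(t_{k+1})\in E_2(z_k)$. Otherwise it has \emph{type 1}.

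Thus $E_1$ is a relative threshold that is switched off inside the next rung. The state crosses the ball $|x|<r^-(z)$ without being sampled, and the relay term prevents it from staying there.

\subsection{Estimates along solutions}

Let $|x|,|y|\le p|z|$ and $F=A_1x+A_2y+B\kappa(z)$. By the definition of $\ell$,
\begin{equation}\label{speed}
\big|F-\sigma(z)\gamma(z)|z|Bv\big|\le\ell|z|,\qquad |F|\le S|z|,\qquad \ip{\sigma(z)Bv}{F}\ge(L-\ell)|z| .
\end{equation}
If also $|x-z|\le\delta|z|$, then Assumption~\ref{As}, the choice of $\sigma$, and~\eqref{delta} give
\begin{align}
\ip xF&=\ip{z}{(A_1+BK)z+A_2y}+\sigma\gamma|z|\ip{z}{Bv}+\ip{z}{A_1(x-z)}+\ip{x-z}{F}\notag\\
&\le(-2c+\delta|A_1|+\delta S)|z|^2\le-c|z|^2.\label{decr}
\end{align}
Along a solution, and before any accumulation of events, define
\[
M(t)=\max\Big\{|z(t)|,\ \max_{t-\bar\tau\le s\le t}|x(s)|\Big\}.
\]
Since $x(t)\notin E_1(z(t))$, we have
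\begin{equation}\label{basic}
|x(t)|\le(1+\delta)|z(t)|,\qquad |\dot x(t)|\le SM(t),\qquad |\Pi\dot x(t)|\le S|z(t)|.
\end{equation}
The last bound uses $\Pi A_2=0$.

\begin{lemma}\label{L1}
The function $M$ is nonincreasing. Moreover, if $M(s)\le\mu$, then the following hold.
\begin{enumerate}
\item[(i)] If $\rho\ge\nu\mu$ and $\max\{|x|,|z|\}\le\rho$ at some time $s'\ge s$, then this bound holds at all later times. In particular, it holds with $\rho=\nu\mu$ once $|z|\le\mu/p$.
\item[(ii)] If $t\ge s$ and $|z(t)|\ge\mu/p$, the next event occurs by time $t+\bar\Delta$. If in addition $t=t_k$ with $k\ge1$ and the next event has type 1, then
\[
t_{k+1}-t_k\ge\Delta,\qquad |x|\le|z_k|\ \text{ on }[t_k,t_{k+1}],\qquad |z_{k+1}|=r^-(z_k).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $\max\{|x|,|z|\}\le\rho$ at time $s'$, and that $|x|$ first reaches some $\rho'>\rho$ at $t^*>s'$. New samples are values of $x$. Hence, on a short interval to the left of $t^*$, the sample $z$ is constant and $|z|<|x|<\rho'$. Since $x\notin E_1(z)$ there, $|x-z|<\delta|z|$. This gives $\rho'\le(1+\delta)|z|$, that is, $p|z|\ge\rho'/\nu$. If the delayed state is bounded by $\rho'/\nu$ on this interval, then $|x|$ decreases there by~\eqref{decr}. This contradicts the choice of $t^*$.

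For $s'=s$ and $\rho=M(s)$, the delayed state is bounded by $\rho'$. Therefore $M$ is nonincreasing. In the setting of (i), the delayed state is then bounded by $\mu\le\rho'/\nu$. This proves the first sentence of (i), and the second follows from~\eqref{basic}.

In (ii), the current and delayed states are bounded by $p|z|$ until the next event. By~\eqref{speed}, $\ip{\sigma Bv}{x}$ grows at rate at least $(L-\ell)|z|$ within an interval of length $2p|z|$. This gives the bound $\bar\Delta$.

Now let $t=t_k$ and $z=z_k$, and let the next event have type 1. Let $t'\le t_{k+1}$ be the first time after $t_k$ at which $|x-z|=\delta|z|$. By~\eqref{speed}, $t'-t_k\ge\Delta$. By~\eqref{decr}, $|x|$ decreases on $[t_k,t']$ and
\[
|x(t')|^2\le(1-2c\Delta)|z|^2<\theta^2|z|^2\le r^-(z)^2 .
\]
Let $t''\le t_{k+1}$ be the first time after $t'$ at which $|x|=r^-(z)$. If $|x(t'')-z|<\delta|z|$, then $|x|$ would be decreasing just before $t''$, which is impossible. Hence $x(t'')\in E_1(z)$ and $t''=t_{k+1}$.
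\end{proof}

\begin{lemma}\label{L2}
If a solution has infinitely many events, all but finitely many of type 1, then it has infinite length. No solution exhibits Zeno behavior.
\end{lemma}

\begin{proof}
For an event of type 1 with $k\ge1$,
\[
|z_{k+1}-z_k|\ge\delta|z_k|,\qquad j(z_{k+1})\le j(z_k)+1 .
\]
If the length were finite, the first inequality would give $\sum|z_k|<\infty$, so $j(z_k)\to\infty$. By the second, $j(z_k)$ would then take every large integer value. Hence $\sum|z_k|=\infty$ by~\eqref{ladder}, a contradiction.

By~\eqref{basic}, an event of type 2 comes at least $\eta/S$ after the preceding event. A Zeno solution would therefore have only finitely many events of type 2. Its length would be at most $SM(0)\sup_kt_k<\infty$, contradicting the first statement.
\end{proof}

\subsection{Time compression}

The next lemma applies to every clock-free controller and does not use Assumption~\ref{As}. Definition~\ref{Def1} allows us to feed any continuous path to a controller. An increasing change of time moves the event times accordingly and leaves the sequence of memory states unchanged.

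\begin{lemma}\label{L3}
Let $\tau$ be constant and $\Pi B=0$. Let $y:[0,\infty)\to\R^n$ be a locally absolutely continuous path of finite length with $\Pi y=\Pi A_1y=0$. Suppose that a clock-free controller, started at $q_0$ and fed with $y$, generates an input $u$ and infinitely many events, at times tending to infinity. Suppose also that $\dot y-Bu$ agrees almost everywhere with a continuous function that has a finite limit at infinity. Then there is a continuous $\phi$ with $\phi(0)=y(0)$ such that the closed-loop solution from $(\phi,q_0)$ exhibits Zeno behavior.
\end{lemma}

\begin{proof}
The function $h(s)=|\dot y(s)|+e^{-s}$ is integrable, locally bounded, and continuous away from the event times. Put $\omega(s)=\omega_0(\int_s^\infty h)^{1/2}$, with $\omega_0$ so large that
\[
\int_0^\infty\frac{h}{\omega}=\frac{2}{\omega_0}\Big(\int_0^\infty h\Big)^{1/2}<\frac\tau4 .
\]
Choose a continuous $\beta:[0,\infty)\to[0,1]$ that vanishes at the event times and equals $1$ outside a set of measure less than $\tau/4$. Put $a=\beta\omega/h$. Then $a$ and $a\dot y$ are continuous, and $|a\dot y|\le\omega\to0$. The change of time
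\[
t(s)=\int_0^s\frac{ds'}{1+a(s')}
\]
maps $[0,\infty)$ onto an interval $[0,t^*)$ with $t^*<\tau/2$, because $1/(1+a)\le h/\omega$ wherever $\beta=1$.

Define $x(t(s))=y(s)$. Fed with $x$, the controller generates infinitely many events in $[0,t^*)$ and the input $\tilde u(t(s))=u(s)$. The residual $w=\dot x-A_1x-B\tilde u$ satisfies
\[
w(t(s))=\big(\dot y(s)-Bu(s)\big)-A_1y(s)+a(s)\dot y(s).
\]
Since $y$ converges, $w$ extends continuously to $[0,t^*]$. Also $\Pi w=0$, so $w$ takes values in $\im A_2$.

Set $\phi(t-\tau)=A_2^\dagger w(t)$ for $t\in[0,t^*]$, where $A_2^\dagger$ is the pseudoinverse. Extend $\phi$ continuously to $[-\tau,0]$ with $\phi(0)=y(0)$. Then $(x,\tilde u)$ satisfies~\eqref{sys} on $[0,t^*)$. By induction over the events, it is the closed-loop solution from $(\phi,q_0)$.
\end{proof}

\section{Stabilization Criteria}\label{Sec4}

\subsection{Stabilization by a static rule}

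\begin{theorem}\label{Th1}
Let Assumption~\ref{As} hold, and let $g$ be a regular rate with $\int_0^\infty g=\infty$. Use the feedback~\eqref{kappa} with $\gamma\equiv L=H$ and the trigger set $E_1$. There is a ladder, independent of the delay, of its bound, and of the initial data, such that the following hold for every bounded continuous delay.
\begin{enumerate}
\item[(i)] No solution exhibits Zeno behavior, and $|x(t)|\le\max\{\|\phi\|_{\bar\tau},|z_0|\}$ for all $t\ge0$.
\item[(ii)] The controller attains the rate $g$.
\item[(iii)] Along every solution, $\Delta\le t_{k+1}-t_k\le\bar\Delta$ for all sufficiently large $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
For any ladder, (i) follows from Lemmas~\ref{L1} and~\ref{L2}.

To prove (ii), let $M(s)\le\mu$, and let $N_\mu$ be the number of rungs in $(\nu\mu,\mu]$. We claim that
\begin{equation}\label{step}
M\big(s+\bar\tau+(N_\mu+2)\bar\Delta\big)\le\nu\mu .
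\end{equation}
If $|z|\le\mu/p$ somewhere in $[s,s+(N_\mu+2)\bar\Delta]$, this follows from Lemma~\ref{L1}(i). Otherwise, Lemma~\ref{L1}(ii) gives $N_\mu+2$ successive events in that interval. The last $N_\mu+1$ of their samples lie on distinct rungs below $\mu$. One of them therefore has norm at most $\nu\mu$, and Lemma~\ref{L1}(i) applies again.

Take $\mu\ge M(0)$ and iterate~\eqref{step}. We obtain $M(t)\le\nu^i\mu$ for
\[
t\ge i(\bar\tau+2\bar\Delta)+\bar\Delta\,\#\{j':\nu^i\mu<r_{j'}\le\mu\}.
\]
Given a large $j$, let $i$ be the largest integer with $\nu^i\mu\ge r_j$. Since $r_{j+1}/r_j\to1$, we have $i=o(j)$. The number of rungs counted above is at most $j+O(1)$. Hence $M(t)\le r_j/\nu$ for $t\ge(\bar\Delta+o(1))j$, and so
\begin{equation}\label{decay}
M(t)\le\nu^{-1}r_{\lceil t/(2\bar\Delta)\rceil}\qquad\text{for } t\ge T(\mu,\bar\tau).
\end{equation}
Let $c_0$ be a constant with $|x|+\|u\|\le c_0M$. Choose
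\[
r_j=\frac{\nu}{2c_0}\Big(1+\frac1j\Big)g(2\bar\Delta j)\quad(j\ge j_0),\qquad r_j=\theta^{j-j_0}r_{j_0}\quad(j<j_0).
\]
For large $j_0$ this is a ladder, because $g$ is regular and not integrable. Now~\eqref{decay} gives (ii).

We turn to (iii). The samples are nonzero and tend to zero, so there are infinitely many events. Lemma~\ref{L2} and~\eqref{basic} give $\int_0^\infty M=\infty$. Call $s\ge\bar\tau$ \emph{good} if $M(s-\bar\tau)\le2M(s)$. There are arbitrarily large good times, since otherwise $M$ would decay exponentially. Choose $\varepsilon>0$ with
\[
\frac{1-\varepsilon}{1+\delta}-\frac{4\varepsilon S\bar\tau}{\delta}\ge\frac1p .
\]
Take a good $s$ so large that $r^-(z(t))\ge(1-\varepsilon)|z(t)|$ for all $t\ge s-\bar\tau$.

By~\eqref{basic}, there is $s'\in[s-\bar\tau,s]$ with $M(s)\le(1+\delta)|z(s')|$. The first event after $s'$ lowers $|z|$ by at most $\varepsilon|z(s')|$. Each later event lowers it by at most $\varepsilon|z_k|\le(\varepsilon/\delta)|z_{k+1}-z_k|$. The length of $x$ on $[s-\bar\tau,s+\bar\tau]$ is at most $4S\bar\tau M(s)$. Consequently,
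\[
|z(t)|\ge M(s)/p\qquad\text{for }t\in[s,s+\bar\tau].
\]
Since $p\le2$, the time $s+\bar\tau$ is again good. By induction, $|z(t)|\ge M(t)/p$ for all $t\ge s$. Lemma~\ref{L1}(ii) with $\mu=M(t_k)$ proves (iii).
\end{proof}

\begin{remark}
The constants $\Delta$ and $\bar\Delta$ depend on neither the delay nor the initial data. In~\cite{Zhang}, the lower bound on the inter-event times requires the decay rate of the threshold to be small in relation to $\bar\tau$. On the other hand, that bound holds from the first event, whereas (iii) holds after a transient.
\end{remark}

With the harmonic ladder, \eqref{decay} gives $|x(t)|+\|u(t)\|=O(1/t)$. The design is as follows.

\noindent\rule{\linewidth}{0.5pt}

\noindent\textbf{Static event-triggered control algorithm.}
\begin{itemize}
\item[I.] Find $P,K,p,c$ as in Assumption~\ref{As}, for instance from the LMI of~\cite{Zhang}.
\item[II.] Choose $v$, $L=H>\ell$, $\delta$ as in~\eqref{delta}, and the harmonic ladder.
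\item[III.] Hold $u=\kappa(z)$. Replace $z$ by $x$ when both $|x-z|\ge\delta|z|$ and $|x|\ge r^-(z)$.
\end{itemize}
\noindent\rule{\linewidth}{0.5pt}

\subsection{The obstruction to integrable rates}

For a constant delay, let $\Lambda(s)=sI-A_1-e^{-s\tau}A_2$. The open loop fails to be asymptotically stable exactly when
\begin{equation}\label{unstable}
\det\Lambda(\lambda)=0\quad\text{for some }\lambda\text{ with }\operatorname{Re}\lambda\ge0 .
\end{equation}

\begin{theorem}\label{Th2}
Let $\tau>0$ be constant and let~\eqref{unstable} hold.
\begin{enumerate}
\item[(a)] If~\eqref{rank} fails, no clock-free controller attains an integrable rate.
\item[(b)] Let $A_2$ be invertible. Fix a clock-free controller, an initial memory $q_0$, and $x_0\in\R^n$. Suppose that every solution from $(\phi,q_0)$ with $\phi(0)=x_0$ is Zeno-free and tends to zero. Then one of these solutions has infinite length, and hence satisfies $\int_0^\infty(|x|+\|u\|)\,dt=\infty$.
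\end{enumerate}
\end{theorem}

\begin{proof}
Choose a complex vector $w_l\ne0$ with $w_l^*\Lambda(\lambda)=0$, and define
\[
\psi(t)=w_l^*x(t)+\int_{t-\tau}^te^{\lambda(t-\tau-s)}w_l^*A_2x(s)\,ds .
\]
Differentiation along~\eqref{sys} gives
\begin{equation}\label{psi}
\dot\psi=\lambda\psi+w_l^*Bu .
\end{equation}

\emph{Proof of (a).} Suppose that a controller attains an integrable rate $g$. We construct a path to which Lemma~\ref{L3} applies.

\emph{Step 1: an unstable mode in $\ker\Pi$.} By the Cayley--Hamilton theorem, $\Pi A_\zeta^iB=0$ for all real $\zeta$ and all $i\ge0$. The Neumann series for large real $s$ and analytic continuation give $\Pi\Lambda(s)^{-1}B\equiv0$. Since $\Lambda^{-1}$ is the Laplace transform of the fundamental matrix, $\Pi x$ does not depend on the input. Also $\Pi B=0$, so $\Pi\dot x=\Pi A_1x$ along solutions.

All closed-loop solutions tend to zero, so~\eqref{psi} forces $w_l^*B\ne0$. The identity $w_l^*\Lambda(s)\cdot\Lambda(s)^{-1}B=w_l^*B$ then shows that $\Lambda(s)^{-1}B$ has a pole at $\lambda$. A nonzero column $w_r$ of its leading Laurent coefficient satisfies $\Lambda(\lambda)w_r=0$ and $\Pi w_r=0$. Thus the real or the imaginary part of $e^{\lambda t}w_r$ is a smooth solution $\xi$ of the uncontrolled equation with
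\[
\Pi\xi=\Pi A_1\xi=0,\qquad \xi(t)\not\to0 .
\]

\emph{Step 2: adding one event at small cost.} Fix $q_0$. Call a locally absolutely continuous path $y$ on $[0,\infty)$ \emph{admissible} if it has these properties:
\begin{itemize}
\item $\Pi y=\Pi A_1y=0$;
\item fed with $y$, the controller has finitely many events in each bounded interval, and its input $u$ makes $\dot y-Bu$ continuous;
\item $(y,u)$ satisfies~\eqref{sys} from some time on.
\end{itemize}
By time invariance and Definition~\ref{Def2}, an admissible path has finite length, and both $y$ and $\dot y-Bu$ tend to zero. By Lemma~\ref{L3}, it therefore has only finitely many events. The closed-loop solution $y_0$ from $\phi=0$ is admissible.

Given an admissible $y_i$ with input $u_i$, choose $s_i\ge\tau+i$ later than its last event and such that~\eqref{sys} holds on $[s_i,\infty)$. For $i\geq1$, also take $s_i>s_{i-1}$. Let $q$ be the final memory state. For $0<\varepsilon\le1$, let $x^\varepsilon$ be the closed-loop solution started at time $s_i$ with memory $q$ and history $y_i+\varepsilon\xi$.

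Until its first event, $x^\varepsilon=y_i+\varepsilon\xi$. Such an event must occur, because $x^\varepsilon$ and $y_i$ tend to zero and $\xi$ does not. Its time tends to infinity as $\varepsilon\to0$, because $y_i$ avoids the closed set $E(q)$ on $[s_i,\infty)$. Moreover, $\Pi x^\varepsilon=0$ at all times, since $\Pi x^\varepsilon$ does not depend on the input.

Take a smooth $\beta$ that equals $0$ near $(-\infty,0]$ and $1$ near $[1,\infty)$, and define
\[
y_{i+1}(t)=\begin{cases}y_i(t)+\varepsilon\beta(t-s_i)\xi(t),&t\le s_i+1,\\ x^\varepsilon(t),&t\ge s_i+1.\end{cases}
\]
For small $\varepsilon$, this path is admissible. It has all the events of $y_i$ and at least one more.

On any fixed bounded interval, $y_{i+1}-y_i=\varepsilon\beta\xi$ and $u_{i+1}=u_i$ once $\varepsilon$ is small. The initial histories of the $x^\varepsilon$ are bounded, so these solutions and their inputs are bounded by $g(t-s_i)$ from a common time on. Since $g$ is integrable and tends to zero, we can choose $\varepsilon$ so that
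\begin{equation}\label{close}
\int_0^\infty|\dot y_{i+1}-\dot y_i|+\sup_{t\ge0}\big|(\dot y_{i+1}-Bu_{i+1})-(\dot y_i-Bu_i)\big|<2^{-i}.
\end{equation}

\emph{Step 3: the limit.} Let $y$ be the path that equals $y_i$ on $[0,s_i]$ for each $i$. It has infinitely many events, and finitely many in each bounded interval. By~\eqref{close}, it has finite length, and $\dot y-Bu$ is continuous and tends to zero. Lemma~\ref{L3} gives a Zeno solution, a contradiction.

\emph{Proof of (b).} Here $\Pi=0$. By Lemma~\ref{L3}, any of the solutions in question that has infinitely many events must have infinite length. Suppose, then, that each has finitely many events.

Take one of them, $x_1$, with initial function $\phi_1$ and all events before $J_1\tau$, where $J_1$ is an integer. Choose a nondegenerate closed interval $I_1\subset(0,\tau)$ such that $I_1+\tau\mathbb Z$ contains no event time. On the compact set $(I_1+\tau\mathbb Z)\cap[0,J_1\tau]$, the distance from $x_1$ to the current trigger set is at least some $d_1>0$.

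Since $w_l^*A_2\ne0$, there is a smooth $\xi_1$ on $[J_1\tau,(J_1+1)\tau]$, supported in $I_1+J_1\tau$, for which $\psi((J_1+1)\tau)\neq0$. Extend it backward to $-\tau$ by
\[
\xi_1(t-\tau)=A_2^{-1}\big(\dot\xi_1(t)-A_1\xi_1(t)\big),
\]
and forward by the uncontrolled equation. Then $\xi_1$ is an uncontrolled solution that vanishes on $[-\tau,J_1\tau]$ outside $I_1+\tau\mathbb Z$. By~\eqref{psi}, it does not tend to zero.

Scale $\xi_1$ so that $|\xi_1|<\min\{1,d_1\}/2$ on $[-\tau,J_1\tau]$. The solution $x_2$ with initial function $\phi_1+\xi_1$ starts at $x_0$ and has the same events as $x_1$ on $[0,J_1\tau]$. It equals $x_1+\xi_1$ until a further event, and one must occur because $x_2\to0$.

Repeat with $J_{i+1}>J_i$, $I_{i+1}\subset I_i$, and $|\xi_i|<2^{-i}\min\{1,d_1,\dots,d_i\}$ on $[-\tau,J_i\tau]$. The initial functions converge uniformly. On $[0,J_i\tau]$, the path $x_i+\sum_{i'\ge i}\xi_{i'}$ differs from $x_i$ only on $I_i+\tau\mathbb Z$, and there by less than $d_i$. It therefore has the same events as $x_i$, and it is the closed-loop solution for the limiting initial function. That solution has infinitely many events, a contradiction.
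\end{proof}

\begin{remark}
Part (b) assumes no uniformity, and it allows the initial memory to be any function of $\phi(0)$. Under the hypotheses of Theorem~\ref{Th2}(a) and Assumption~\ref{As}, a regular rate is attainable without a clock if and only if it is not integrable. For large $t$, the rate $1/(t\log t)$ is attainable and $1/(t\log^2t)$ is not.
\end{remark}

\subsection{Exponential stabilization}

The delayed term does not act directly on $\Pi x$. By~\eqref{basic}, a displacement of $\Pi x$ therefore proves that time has passed. The set $E_2$ uses this evidence to skip rungs.

\begin{theorem}\label{Th3}
Let Assumption~\ref{As} hold, and suppose that either
\begin{enumerate}
\item[(a)] $\rank[A_2,B,A_1B]>\rank A_2$ and the delay is any bounded continuous function, or
\item[(b)] the delay is a positive constant and~\eqref{rank} holds.
\end{enumerate}
Then there is a static controller of the form~\eqref{kappa}, with trigger set $E_1\cup E_2$, that is Zeno-free and satisfies
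\begin{equation}\label{exp}
|x(t)|+\|u(t)\|\le C_0e^{-\lambda_0t}\max\{\|\phi\|_{\bar\tau},|z_0|\},\qquad t\ge0,
\end{equation}
with $C_0,\lambda_0>0$ independent of the initial data. Along each solution, $\inf_{k\ge1}(t_{k+1}-t_k)>0$. In case (a), the controller is independent of the delay and of $\bar\tau$, while $C_0$ and $\lambda_0$ may depend on $\bar\tau$.
\end{theorem}

\begin{proof}
Use the harmonic ladder. Zeno behavior is excluded by Lemma~\ref{L2}. We will choose the parameters so that the following holds for some $T$.
\begin{itemize}
\item[($\ast$)] If $M(s)\le\mu$ and $|z|\ge\mu/p$ throughout $[s,s+T]$, then an event of type 2 occurs in $(s,s+T]$.
\end{itemize}
At such an event, $|x|=|z|\le(1-\eta)\mu$. Lemma~\ref{L1}(i) then gives, whether or not $|z|$ stays above $\mu/p$,
\[
M(s+T+\bar\tau)\le\max\{\nu,1-\eta\}M(s),
\]
and~\eqref{exp} follows.

We use one elementary fact. If a real function $f$ has an absolutely continuous derivative of order $\alpha-1$ on an interval of length $l$, and $f^{(\alpha)}\ge a>0$ almost everywhere, then
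\begin{equation}\label{fd}
\max|f|\ge a\Big(\frac{l}{2\alpha}\Big)^\alpha .
\end{equation}
Indeed, the $\alpha$th finite difference with step $l/\alpha$ is at least $a(l/\alpha)^\alpha$ and at most $2^\alpha\max|f|$.

\emph{Proof of $(\ast)$ in case (a).} Put $\alpha=1$ if $\Pi B\ne0$, and $\alpha=2$ otherwise. Choose $v$ with $|Bv|=1$ and $d=\Pi A_1^{\alpha-1}Bv\ne0$. Take $\gamma\equiv L=H>\ell$ with $L|d|\ge|A_1|^{\alpha-1}\ell+1$, and set
\[
T=2\bar\Delta,\qquad \eta=\min\{c\Delta/2,\ (\Delta/(4\alpha))^\alpha\}.
\]
Suppose that $(\ast)$ fails. By Lemma~\ref{L1}(ii), $(s,s+T]$ contains consecutive events $t_k$ and $t_{k+1}\ge t_k+\Delta$. Write $z=z_k$. On $[t_k,t_k+\Delta]$ we have $|x-z|\le\delta|z|$. Hence~\eqref{decr} gives
\[
|z|/2\le|x|\le(1-c\Delta/2)|z|\qquad\text{on }I=[t_k+\Delta/2,\ t_k+\Delta].
\]
Moreover, $(\Pi x)^{(\alpha)}=\Pi A_1^{\alpha-1}\dot x$. By~\eqref{speed}, the function $f=\ip{\sigma(z)d/|d|}{\Pi(x-z)}$ satisfies $f^{(\alpha)}\ge|z|$ on $I$. By~\eqref{fd}, $x$ meets $E_2(z)$ on $I$, a contradiction.

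\emph{Proof of $(\ast)$ in case (b).} Let $\alpha\le n$ be the least positive integer for which the polynomial
\[
\Pi A_\zeta^{\alpha-1}B=\sum_{i=0}^{\alpha-1}D_i\zeta^i
\]
is nonzero. Read $\zeta$ as the shift $x(t)\mapsto x(t-\tau)$, so that~\eqref{sys} becomes $\dot x=A_\zeta x+Bu$. By the minimality of $\alpha$, for $t\ge n\tau$ the function $(\Pi x)^{(\alpha-1)}=\Pi A_\zeta^{\alpha-1}x$ is absolutely continuous, and
\begin{equation}\label{der}
(\Pi x)^{(\alpha)}(t)=(\Pi A_\zeta^\alpha x)(t)+\sum_{i=0}^{\alpha-1}D_iu(t-i\tau).
\end{equation}
We make one term of this sum dominant by raising the gain on every $N$th rung. The parameters are chosen in the following order.
\begin{itemize}
\item Choose $i_0$ and $v$ with $|Bv|=1$ and $d=D_{i_0}v\neq0$.
\item Put $c_1=(|A_1|+|A_2|)^\alpha+\sum_i(|D_iK|+|D_iv|)$, and choose $R\ge1$ with $R|d|/p\ge c_1+1$.
\item Take $H=RL$, with $L>\max\{1,\ell\}$ so large that $\bar\Delta<\tau$ and $2(L-\ell)^2-2\ell S\ge1$. This is possible because $S=RL+\ell$ is linear in $L$.
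\item Fix $\delta$, the constants~\eqref{const}, and the ladder. Choose an integer $N$ with $(N-1)\Delta>n\tau$. Put $\gamma(z)=H$ if $N$ divides $j(z)$, and $\gamma(z)=L$ otherwise.
\item With $l=\Delta/2$, set $\eta=\min\{l/26,\ l^2/18,\ (l/(18\alpha))^\alpha\}$ and $T=2n\tau+(N+4)\bar\Delta$.
\end{itemize}

Suppose that $(\ast)$ fails. After the first event in $(s,s+T]$, Lemma~\ref{L1}(ii) shows that $j(z)$ increases by exactly one at each event, and that the inter-event times lie in $[\Delta,\bar\Delta]$. Hence some inter-event interval $J$ with gain $H$ starts in
\[
[s+n\tau+\bar\Delta,\ s+n\tau+(N+1)\bar\Delta].
\]
Let $z^*$ be its sample. The interval $J$ is shorter than $\tau$, and the gain equals $L$ at all other times within distance $n\tau$ of $J$. Thus, for $t\in J+i_0\tau$, the right side of~\eqref{der} differs from $\sigma(z^*)RL|z^*|d$ by at most $c_1L\mu$. Since $|z^*|\ge\mu/p$,
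\begin{equation}\label{kick}
\ip{\sigma(z^*)d/|d|}{(\Pi x)^{(\alpha)}}\ge\mu\qquad\text{a.e. on }J+i_0\tau .
\end{equation}

Events are at least $\Delta$ apart, so $J+i_0\tau$ contains an interval $I$ of length $l$ with no event in its interior. Let $z$ be the sample held there, and put $W=|x|^2/|z|^2$. By Lemma~\ref{L1}(ii), $W\le1$ on $I$. On this interval $|\dot x|\ge(L-\ell)|z|$ and, because the delay is constant,
\[
|\ddot x|=|A_1\dot x+A_2\dot x(\cdot-\tau)|\le(|A_1|+|A_2|)S\mu\le\ell S|z|\quad\text{a.e.}
\]
Therefore $\ddot W\ge2(L-\ell)^2-2\ell S\ge1$.

It follows that $W\le1-l^2/9$ on the middle third of $I$. Also $W(t)\ge(t-t_{\min})^2/2$, where $t_{\min}$ minimizes $W$ on the closure of $I$. The middle third contains a closed interval $I'$ of length $l/9$ at distance at least $l/18$ from $t_{\min}$. Hence $\eta|z|\le|x|\le(1-\eta)|z|$ on $I'$. By~\eqref{kick} and~\eqref{fd}, $|\Pi(x-z)|\ge\eta\mu\ge\eta|z|$ somewhere on $I'$. So $x$ meets $E_2(z)$ between two events, a contradiction.

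\emph{Inter-event times.} Fix a solution. By~\eqref{exp} it has finite length, so the sum of $|z_k|$ over the events of type 1 is finite. For the harmonic ladder, there is $c_2$ with $\log(|z|/r^-(z))\le c_2|z|$ for all $z\ne0$. All events of type 1 together therefore lower $\log|z|$ by a finite amount. Events of type 2 are at least $\eta/S$ apart, and each lowers $\log|z|$ by at most $\log(1/\eta)$.

With~\eqref{basic}, this gives $M(t)\le c_3|z(t)|$ for $t\ge\bar\tau$, where $c_3$ depends on the solution. Since $|z_{k+1}-z_k|\ge\min\{\delta,\eta\}|z_k|$, we obtain
\[
t_{k+1}-t_k\ge\frac{\min\{\delta,\eta\}}{Sc_3}\qquad\text{whenever }t_k\ge\bar\tau .
\]
Only finitely many events precede $\bar\tau$.
\end{proof}

Theorems~\ref{Th2} and~\ref{Th3} combine to give the exact criterion.

\begin{corollary}\label{Cor}
Let $\tau>0$ be constant, and let Assumption~\ref{As} and~\eqref{unstable} hold. The following are equivalent.
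\begin{enumerate}
\item[(i)] Some clock-free controller attains an integrable rate.
\item[(ii)] Some static controller is Zeno-free and satisfies~\eqref{exp}.
\item[(iii)] The rank condition~\eqref{rank} holds.
\end{enumerate}
If $(A_\zeta,B)$ is controllable for some real $\zeta$, they are also equivalent to $\det A_2=0$.
\end{corollary}

\begin{proof}
Theorem~\ref{Th2}(a) gives (i)$\Rightarrow$(iii), and Theorem~\ref{Th3}(b) gives (iii)$\Rightarrow$(ii). A controller as in (ii) attains the rate $e^{-\lambda_0t/2}$. If $(A_\zeta,B)$ is controllable, the left side of~\eqref{rank} equals $n$.
\end{proof}

\subsection{Nonlinear systems}

Consider
\begin{equation}\label{nl}
\dot x(t)=f\big(x(t),x(t-\tau(t))\big)+G(x(t))u(t),
\end{equation}
where $f$ and $G$ are locally Lipschitz and $f(0,0)=0$. Condition (N1) below is a Razumikhin condition of the kind used in~\cite{Jankovic}. Condition (N2) holds whenever $G$ is a nonzero constant matrix.

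\begin{theorem}\label{Th4}
Suppose that the following hold.
\begin{itemize}
\item[(N1)] There are a positive definite, radially unbounded $V\in C^1$, a continuous feedback $k_0$ with $k_0(0)=0$, and $\pi\in\mathcal K_\infty$ with $\pi(r)>r$ for $r>0$, such that
\[
\nabla V(x)\big(f(x,y)+G(x)k_0(x)\big)<0\quad\text{whenever }x\ne0\text{ and }V(y)\le\pi(V(x)).
\]
\item[(N2)] There are $\chi\in C^1$ and $v\in\R^m$ with $\nabla\chi(x)G(x)v>0$ for all $x$.
\end{itemize}
Then one static controller has the following properties for every bounded continuous delay. No solution of~\eqref{nl} exhibits Zeno behavior, $V(x(t))\le\max\{V(z_0),\max V(\phi)\}$ for all $t\geq0$, and $(x,u)\to0$ uniformly for bounded $(\phi,z_0)$.
\end{theorem}

\begin{proof}
Write $r=V(z)$, $\Omega_r=\{V\le\pi(r)\}$ and $\pi_1(r)=(r+\pi(r))/2$. Put $\kappa(z)=k_0(z)+\sigma(z)L(r)v$, where $\sigma(z)=\pm1$ satisfies $\sigma(z)\nabla V(z)G(z)v\le0$, and
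\[
L(r)=\max_{x,y,z'\in\Omega_r}\frac{r+|\nabla\chi(x)(f(x,y)+G(x)k_0(z'))|}{\nabla\chi(x)G(x)v}.
\]
The function $L$ is nondecreasing and tends to zero as $r\to0$. With $F=f(x,y)+G(x)\kappa(z)$, we have $\sigma(z)\nabla\chi(x)F\ge r$ for $x,y\in\Omega_r$. So, under the input $\kappa(z)$, the current and delayed states cannot both remain in $\Omega_r$ for longer than
\[
\bar\Delta(r)=\big(\max_{\Omega_r}\chi-\min_{\Omega_r}\chi\big)/r .
\]

Fix $i\in\mathbb Z$. By (N1), the choice of $\sigma$, and compactness, there are $d_i,c_i,S_i>0$ with the following properties for $r\in(2^{i-1},2^i]$ and $y\in\Omega_r$:
\begin{itemize}
\item $\|F\|\le S_i$ for $x\in\Omega_r$;
\item $V(x)\le\pi_1(r)$ and $\nabla V(x)F\le-c_i$ for $\|x-z\|\le d_i$.
\end{itemize}
Divide $(2^{i-1},2^i]$ into at least $1/d_i$ equal parts, each shorter than $c_id_i/S_i$. Use the division points as rungs, let $r^-$ be the highest rung below $r$, and set
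\[
E(z)=\{x:\ \|x-z\|\ge d_i,\ \ V(x)\ge r^-\}.
\]
Define $M$ with $V$ in place of $|\cdot|$, and put $\nu(\mu)=\pi_1(\pi^{-1}(\mu))<\mu$.

We check the steps of Lemma~\ref{L1}. Between events, $V(x)\le\pi_1(r)$. Just before $V(x)$ first reaches a level $\rho'$ above its initial value and that of $V(z)$, we have $\|x-z\|<d_i$. Hence $\pi(r)\ge\pi(\pi_1^{-1}(\rho'))$. This number exceeds $\rho'$, and it is at least $\mu$ if $\rho'\ge\nu(\mu)$. The first-crossing argument therefore shows that $M$ is nonincreasing, and it gives part (i) with $\nu(\mu)$ and $\pi^{-1}(\mu)$ in place of $\nu\mu$ and $\mu/p$.

If $M\le\mu$ and $r\ge\pi^{-1}(\mu)$, the next event occurs within time $\bar\Delta(r)$. After an event at such a level, the state needs time at least $d_i/S_i$ to move a distance $d_i$, and $V$ falls below $r^-$ during that time. The next sample thus satisfies $V=r^-$, as in part (ii).

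Since $M$ is nonincreasing, the speed is bounded, so a Zeno solution would have finite length. An event from the $i$th dyadic interval requires a displacement of at least $d_i$. Finite length would thus force $V(z_k)\to0$. The samples descend by at most one rung per event, so every sufficiently low dyadic interval would contribute a length of at least $1$. This is a contradiction.

Finally, the argument for~\eqref{step} shows that $M$ falls from $\mu$ to $\nu(\mu)$ within a time that depends only on $\mu$ and $\bar\tau$. The function $\nu$ is continuous and $\nu(\mu)<\mu$, so its iterates tend to zero. Hence $x$, $z$ and $u=\kappa(z)$ tend to zero uniformly for bounded initial data.
\end{proof}

\section{Examples}\label{Sec5}

\begin{example}
The equation $\dot x(t)=-0.1x(t-16)+u(t)$ is the Zeno example of~\cite{ZG} and the first example of~\cite{Zhang}. Its open loop is unstable because $0.1\cdot16>\pi/2$. By Theorem~\ref{Th2}, no Zeno-free clock-free controller makes $x$ and $u$ decay exponentially along all solutions.

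A static rule nevertheless stabilizes it, with the gain $u=-0.2z$ used in those papers. In one dimension, \eqref{speed} and~\eqref{decr} can be replaced by a direct estimate: for $|y|\le1.5|z|$,
\[
-0.35|z|\le(-0.1y-0.2z)\sgn z\le-0.05|z| .
\]
Take $p=1.5$, $\delta=0.4$, $r_j=1/j$ for $j\ge2$, and $r_j=\frac12(\frac32)^{2-j}$ for $j<2$. Then $E_1$ gives the rule
\[
\text{sample when }\ x\sgn z\le-r^-(z)\ \text{ or }\ x\sgn z\ge1.4|z| .
\]
In the setting of Lemma~\ref{L1}(ii), the state moves monotonically from $z$ to $-r^-(z)\sgn z$. The proofs of Lemmas~\ref{L1} and~\ref{L2} and of Theorem~\ref{Th1} therefore apply. For every bounded continuous delay, there is no Zeno behavior and $x(t)=O(1/t)$. The state eventually travels between $\frac53|z|$ and $2|z|$ from one event to the next, so the inter-event times eventually lie in $[4.7,\,40]$.
\end{example}

\begin{example}
The second example of~\cite{Zhang} has
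\[
A_1=\begin{bmatrix}-1&-0.5\\3&2.5\end{bmatrix},\qquad A_2=\begin{bmatrix}1.2&2\\-0.4&-1.2\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix}.
\]
The LMI is solved there, so Theorem~\ref{Th1} applies for every bounded continuous delay. Here $\det A_2=-0.64$ and $\det\Lambda(0)=\det(A_1+A_2)=-3.64$. Hence there is a positive real characteristic root for every constant delay, and Theorem~\ref{Th2} applies. For every positive constant delay, the exponential convergence obtained in~\cite{Zhang} cannot be reproduced by any Zeno-free clock-free controller.
\end{example}

\begin{example}
Consider
\[
y^{(n)}(t)=\sum_{i<n}\big(a_iy^{(i)}(t)+b_iy^{(i)}(t-\tau)\big)+u(t),\qquad b=(b_0,\dots,b_{n-1})^\top\ne0,
\]
with state $x=(y,\dots,y^{(n-1)})^\top$, so that $A_2=Bb^\top$. Choose $K_0$ and $P$ with $\ip{x}{(A_1+BK_0)x}\le-4c|x|^2$. Completing the square shows that Assumption~\ref{As} holds with $K=K_0-\gamma_0B^\top P$ for large $\gamma_0$.

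For $n\ge2$, we have $A_1B\notin\im A_2$. Theorem~\ref{Th3}(a) then gives a static controller that is exponentially stabilizing for all bounded continuous delays. For $n=1$, the matrix $A_2$ is invertible. Thus, among the unstable equations of this form with a positive constant delay, exponential stabilization needs a clock exactly for those of first order.
\end{example}

\section{Conclusions}\label{Sec6}

Under a Razumikhin condition, a state delay does not prevent Zeno-free stabilization by a static rule, but it can limit the decay rate. For a constant delay and an open loop that is not asymptotically stable, the rank condition~\eqref{rank} separates two cases. When it holds, exponential stabilization is possible without a clock. When it fails, the attainable regular rates are exactly the non-integrable ones.

The constructions rely on the Razumikhin condition and in general add a relay term to the nominal feedback. Their lower bounds on the inter-event times hold along each solution and are not claimed to be uniform over the initial data. We have not determined the exact criterion for arbitrary time-varying delays when~\eqref{rank} holds but the condition of Theorem~\ref{Th3}(a) fails.

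\end{document}
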